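# Understanding how training turns the frequency principle into a power law

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background**: The Fourier coefficients of a tanh neuron decay exponentially, at a rate set by its weight. This is the usual explanation of why networks learn low frequencies first. If the weights kept their initial size, high frequencies would take superpolynomial time to learn. **Contribution**: We analyze the nonlinear gradient flow of an infinitely wide two-layer tanh network. The hidden weights start from a Gaussian of scale $\sigma$, and the target is vector-valued and isotropic on the sphere in $\mathbb R^d$. For rough targets with a power-law spectrum we prove that: i) frequency $k$ is learned at a time of order $\log(2/\sigma)+k^d$; ii) after the initial delay, the loss and the mean weight follow explicit power laws, with matching upper and lower bounds that are uniform in $\sigma$; iii) both feature learning and the rest of the spectrum are needed. With frozen hidden weights, the same frequency takes time $\exp((\frac32+o(1))(\pi k/\sigma)^{2/3})$. If both layers are trained on that frequency alone, the constant $\frac32$ becomes $\frac12$. For smoother targets we determine the only possible exponent of the loss.

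## 1 Introduction

**Background.** Neural networks tend to fit the low frequencies of a target before the high ones. This is called the Frequency Principle (F-Principle), or spectral bias [2, 3]. Xu [1] traced it to a factor $\exp(-|\pi k/2w|)$ in the gradient that frequency $k$ exerts on a tanh neuron of weight $w$. He observed that weights changed little in his large networks, and concluded that the initialization sets this decay rate. He also noted that weights must grow in other regimes, and left their evolution open.

This evolution matters because the weight appears in the exponent. With frozen Gaussian weights, the loss on a target with a power-law spectrum decays only like a power of $\log t$.

Sharp learning times have since been obtained mainly for linear dynamics [4, 5, 6], and [7] bounds the spectrum of the tanh tangent kernel. For nonlinear training, [8] bounds the contribution of high frequencies under boundedness assumptions on the trajectory. The papers [9, 10] prove obstructions to fast training. The mean-field convergence theorem of [11] gives no rate.

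Scaling laws with feature learning have been proved for teacher networks with orthogonal neurons in high dimension [12, 13]. The closest work in spirit is by Bordelon, Atanasov and Pehlevan [14]. In a solvable linear model, they find that feature learning raises a kernel loss exponent $\chi<1$ to $2\chi/(1+\chi)$. For tanh and a power-law target, $\chi=0$, so this formula gives no power law.

**Contribution.** We show that training the weights removes the exponential factor, and we compute the law that replaces it. Let the part of the target above frequency $k$ have norm of order $k^{-\alpha}$, and put $Q_k=(\pi k/\sigma)^{2/3}$. We obtain three learning times for the same network and initialization.

| Trained layers | Target | Time to learn frequency $k$ |
|---|---|---|
| output only | any target containing $k$ | $\exp((\frac32+o(1))Q_k)$ |
| both | frequency $k$ alone | $\exp((\frac12+o(1))Q_k)$ |
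| both | power law, $\alpha<\frac{d-2}{2}$ | order $\log(2/\sigma)+k^d$ |

In the last case, a time $t$ after the initial delay, the loss has order $t^{-2\alpha/d}$ and the mean weight has order $t^{(d+2-2\alpha)/(4d)}$. For $\alpha\ge\frac{d-2}{2}$, the only possible loss exponent is $4\alpha/(2\alpha+d+2)$. We use no noise, regularization or layerwise training, and we assume nothing about the trajectory. To our knowledge, these are the first matching bounds showing that gradient flow turns the exponential spectral bias of a sigmoid into a polynomial one.

Several ideas have precedents. Symmetry is used to reduce mean-field dynamics in [15, 16], and neurons far out in the initial distribution are used in [11]. Our approximate conservation law is an analogue of the exact balance law for homogeneous networks [17]. The help that low frequencies give to high ones resembles the staircase property of [18], although here the dimension is fixed and the frequency grows.

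Section 2 gives the setting. Section 3 states the results on frequencies and Section 4 the result on weights. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methods

The input $x$ is uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$ fixed. *Frequency $k$* means spherical harmonics of degree $k$. For $d=2$ these are the usual Fourier modes. Let $P_k$ be the corresponding Gegenbauer polynomial with $P_k(1)=1$, and let $\lambda_k=k(k+d-2)$.

The output lies in a real separable Hilbert space $H$, with one coordinate for each output node. We use the mean-field limit of infinite width [11, 19]:
$$\Upsilon_t(x)=\mathbb E[a_t\tanh(w_t\cdot x)],\qquad L(t)=\tfrac12\mathbb E_x|y(x)-\Upsilon_t(x)|^2 .$$
Here $\mathbb E$ averages over neurons $(a_t,w_t)\in H\times\mathbb R^d$. Initially $a_0=0$ and $w_0\sim N(0,\sigma^2I)$, with $0<\sigma\le1$. Both layers follow gradient flow:
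$$\dot a=\mathbb E_x[(y-\Upsilon)\tanh(w\cdot x)],\qquad \dot w=\mathbb E_x[\langle y-\Upsilon,a\rangle\tanh'(w\cdot x)\,x].\tag{1}$$

The target $y$ is square integrable and odd. Biases initialized at zero would therefore stay zero, and we omit them. The target is also *isotropic*: $\langle y(x),y(x')\rangle$ depends only on $x\cdot x'$. One example is the task of drawing a fixed radial pattern centered at $x$. Another is a rotation-invariant ensemble of images, with one output for each image.

Let $g_k$ be the $L^2$ norm of the frequency-$k$ component of $y$, and let $G(k)=(\sum_{j\ge k}g_j^2)^{1/2}$ for real $k\ge1$. The target has a *power-law spectrum of order $\alpha>0$* if
$$g_1>0\qquad\text{and}\qquad G(k)\asymp k^{-\alpha}.\tag{2}$$
The individual $g_k$ may be irregular, and most of them may vanish.

As in [1], we measure the relative error $\Delta_k(t)$ at a frequency with $g_k>0$. It is the norm of the frequency-$k$ component of $y-\Upsilon_t$, divided by $g_k$. Fix $\eta\in(0,\frac12]$, and let $T(k)$ be the first time at which $\Delta_k\le\eta$.

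Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d$, $y$ and $\eta$. In particular, they do not depend on $\sigma$.

## 3 Theoretical framework

Let $z$ be one coordinate of $x$. For odd $k$, put $\iota_k=(-1)^{(k-1)/2}$ and
$$c_k(\rho)=\iota_k\,\mathbb E_z[\tanh(\rho z)P_k(z)].$$
This is the Fourier coefficient of a neuron of weight $\rho$. For $1\ll\rho\ll k$ it contains the exponential factor found in [1].

By isotropy, each hidden weight moves along its initial line. A neuron is then described by its coordinate $\rho$ on that line and by one output amplitude $a_k$ for each frequency. Appendix A shows that (1) is exactly
$$\dot a_k=r_kc_k(\rho),\qquad \dot\rho=\sum_kr_ka_kc_k'(\rho),\qquad r_k=g_k-f_k,\qquad f_k=\mathbb E[a_kc_k(\rho)].\tag{3}$$
Moreover $L=\frac12\sum_kr_k^2$ and $\Delta_k=|r_k|/g_k$. The frequencies interact through $\rho$, and the residuals $r_k$ need not keep their sign.

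**Theorem 1.** *Assume (2) with $\alpha<\frac{d-2}{2}$. There is a delay $t_\sigma\asymp\log(2/\sigma)$ such that, for all $t\ge1$ and all $k$ with $g_k>0$,*
$$L(t_\sigma+t)\asymp t^{-2\alpha/d},\qquad T(k)-t_\sigma\asymp k^d,\qquad \frac1t\int_{t_\sigma}^{t_\sigma+t}\Delta_k(s)^2\,ds\lesssim\frac{k^2}{t^{2/d}}.$$

Theorem 1 is an F-Principle for the nonlinear dynamics. The order of the learning time does not depend on the amplitude of the frequency. The last bound shows that a learned frequency stays learned in mean square. A smaller initialization costs only an additive logarithmic delay.

**Theorem 2.** *Assume (2) with $\alpha\ge\frac{d-2}{2}$. For every $\sigma$, we have $L(t)\to0$ and*
$$\liminf_{t\to\infty}\frac{\log(1/L(t))}{\log t}\ \le\ \frac{4\alpha}{2\alpha+d+2}\ \le\ \limsup_{t\to\infty}\frac{\log(1/L(t))}{\log t}.$$

Thus, for all $d\ge2$ and $\alpha>0$, the only possible exponent of the loss is
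$$\min\Big\{\frac{2\alpha}{d},\ \frac{4\alpha}{2\alpha+d+2}\Big\}.$$
The two expressions meet at $\alpha=\frac{d-2}2$. The next result shows that the power law disappears if we freeze the hidden weights or remove the rest of the spectrum.

**Theorem 3.** *Fix $\sigma$, and let $k\to\infty$ through odd integers.*

*(a) If only the output weights are trained and $g_k>0$, then $\log T(k)\sim\frac32Q_k$. Under (2), the loss is then of order $(\log t)^{-3\alpha}$ as $t\to\infty$, with constants depending on $\sigma$.*

*(b) If both layers are trained and the target contains only frequency $k$, with $k^{-C}\le g_k\le1$ for a fixed $C$, then $\log T(k)\sim\frac12Q_k$.*

Theorem 2 does not exclude long pauses in the decay of the loss. For the arctangent on the circle, the exponential form of the Fourier coefficients is exact, and we can prove a polynomial rate at all times for every $\alpha$.

**Theorem 4.** *Let $d=2$, replace $\tanh$ by $\arctan$, and assume (2). For every $\sigma$ there are $c,C>0$ such that $L(t)\le Ct^{-c}$ for all $t\ge1$.*

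## 4 The magnitude of the weights during training

The following theorem describes the evolution of the weights in the setting of Theorem 1.

**Theorem 5.** *Under the assumptions of Theorem 1, let $\beta=\frac{d+2-2\alpha}{4d}$. Then*
$$\mathbb E|w_{t_\sigma+t}|\asymp t^\beta\qquad(t\ge1).$$
*Moreover, a fixed set of neurons, of probability at least $c$, satisfies $|w_{t_\sigma+t}|\gtrsim t^\beta$ for all $t\ge1$.*

Since $\beta>1/d$, these weights grow faster than the frequency being learned, which is of order $t^{1/d}$. For these neurons, the factor $\exp(-|\pi k/2w|)$ at that frequency tends to one.

**Schematic analysis.** The exponents can be seen from the following heuristic. Suppose that frequencies below $K$ have been learned at time $t$. The residual near $K$ gives a neuron with $\rho\ge K$ an output weight of size $tK^{-d/2-\alpha}$. Such a neuron nearly conserves
$$\rho^4-\frac{\pi^2}{6}\sum_k\lambda_ka_k^2,$$
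so $\rho^2\approx tK^{1-d/2-\alpha}$. If a fixed fraction of the neurons has $\rho\ge K$, then $K\approx t^{1/d}$. This gives $\rho\gg K$ exactly when $\alpha<\frac{d-2}2$. Otherwise the growth of the weights limits learning, and $\rho\approx K$ gives the exponent of Theorem 2.

The main work in the proof is to bound the accumulated error in this conservation law for all time, before any convergence rate is known.

## 5 Discussions

**Small initialization.** In this regime the initialization does not determine the eventual decay rate in frequency. After the delay, all bounds in Theorems 1 and 5 are independent of $\sigma$. This does not conflict with the nearly constant weights observed in [1], which were measured over finite times and without the mean-field normalization.

**Real data and pure tones.** Experiments on a single sinusoid can greatly overstate the difficulty of that frequency inside a broad spectrum. On the two-dimensional sphere, Theorem 1 covers a power per mode that decays with any exponent strictly between 2 and 3. Exponents measured for natural images lie near the lower end of this range [20].

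**Scalar targets.** Suppose that the directions of the hidden weights are fixed, and that neurons of equal initial norm share one trainable slope, in the spirit of [21]. Then (3) holds for every odd scalar target, with no isotropy assumption (Appendix A). All five theorems apply to that model.

**Limitations.** i) When every hidden weight is trained freely, our proof needs isotropy. ii) We treat one hidden layer, zero initial output weights and gradient flow on the population loss. We give no bounds on the width or the sample size needed to follow this flow. iii) In the range of Theorem 2, we have not proved that the limit defining the exponent exists.

## References

[1] Z.-Q. J. Xu. Understanding training and generalization in deep learning by Fourier analysis. arXiv:1808.04295.

[2] Z.-Q. J. Xu, Y. Zhang, Y. Xiao. Training behavior of deep neural network in frequency domain. arXiv:1807.01251.

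[3] N. Rahaman et al. On the spectral bias of neural networks. arXiv:1806.08734.

[4] R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. arXiv:1906.00425.

[5] Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. arXiv:1912.01198.

[6] Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179.

[7] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

[8] T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang. Theory of the frequency principle for general deep neural networks. arXiv:1906.09235.

[9] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.

[10] S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? arXiv:2005.10815.

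[11] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[12] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

[13] G. Ben Arous, M. A. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. arXiv:2508.03688.

[14] B. Bordelon, A. Atanasov, C. Pehlevan. How feature learning can improve neural scaling laws. arXiv:2409.17858.

[15] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. Electronic Research Archive, 2023.

[16] A. Mahankali et al. Beyond NTK with vanilla gradient descent. arXiv:2306.16361.

[17] S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS 2018.

[18] E. Abbe, E. Boix-Adserà, M. Brennan, G. Bresler, D. Nagaraj. The staircase property. arXiv:2108.10573.

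[19] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.

[20] D. Dong, J. Atick. Statistics of natural time-varying images. Network, 1995.

[21] A. Jagtap, K. Kawaguchi, G. Karniadakis. Adaptive activation functions accelerate convergence in deep and physics-informed neural networks. J. Comput. Phys., 2020.

# Appendix

For a sequence, $|\cdot|$ is the $\ell^2$ norm. The subscripts $<k$ and $\ge k$ restrict it to those frequencies. Sums run over frequencies with $g_k>0$.

## A Gradient calculation

Regard $(a,w-w_0)$ as a bounded measurable function of $w_0$. The right side of (1) is locally Lipschitz in the supremum norm. The loss does not increase, so $|\dot a|\lesssim1$ and $|\dot w|\lesssim|a|$. Hence (1) has a unique global solution. The same argument applies to (3).

Write the harmonic expansion of the target as $y=\sum_kg_kY_k$. Projecting $\langle y(x),y(x')\rangle$ in both variables and using isotropy gives
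$$\langle Y_k(x),Y_j(x')\rangle=\delta_{kj}P_k(x\cdot x').$$
For a unit vector $\hat w$, the Funk–Hecke formula states that
$$\mathbb E_x[Y_k(x)\tanh(\rho\,\hat w\cdot x)]=\iota_kc_k(\rho)Y_k(\hat w).$$

Let $\rho_0=|w_0|$ and $\hat w=w_0/\rho_0$. The direction $\hat w$ is uniform and independent of $\rho_0$. Solve (3) from $\rho=\rho_0$ and $a_k=0$, and set
$$w=\rho\hat w,\qquad a=\sum_k\iota_ka_kY_k(\hat w).$$
The Funk–Hecke formula gives $\Upsilon=\sum_kf_kY_k$ and the first equation of (1). The right side of the second equation is the gradient of
$$w\mapsto\sum_kr_ka_kc_k(|w|)P_k(\hat w\cdot w/|w|).$$
This function is invariant under orthogonal maps fixing $\hat w$, and it equals $\sum_kr_ka_kc_k(\rho)$ at $\rho\hat w$. Its gradient there is therefore $\hat w\sum_kr_ka_kc_k'(\rho)$. By uniqueness, (3) describes the solution of (1). We allow $\rho<0$, with $c_k$ odd in $\rho$.

In the scalar model of Section 5, the gradient of the shared slope is averaged over $\hat w$. The same substitution gives (3), because $\mathbb E[Y_k(\hat w)Y_j(\hat w)]=\delta_{kj}$.

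We will use the notation
$$e=|r|=\sqrt{2L},\quad \Lambda_k=\mathbb E\,c_k(\rho)^2,\quad A_k=\mathbb E\,a_k^2,\quad N_k=\sum_{j\ge k}A_j,\quad D=-\dot L .$$
From (3), $D=\sum_k\Lambda_kr_k^2+\mathbb E\dot\rho^2$. Together with Cauchy–Schwarz, (3) also gives
$$f_k^2\le\Lambda_kA_k,\qquad \dot A_k=2r_kf_k,\qquad \Big|\frac{d}{dt}\sqrt{N_k}\Big|\le\sqrt D,\qquad \int_t^{2t}\sqrt D\le\sqrt t\,e(t).\tag{4}$$
Writing $r_j^2=r_jg_j-r_jf_j$ for $j\ge k$, we obtain
$$e^2\le\frac{D}{\min_{j<k}\Lambda_j}+e\,G(k)+\sqrt{N_kD}.\tag{5}$$

## B Fourier coefficients of a neuron

**Lemma 1.** *Let $k$ be odd and $\rho>0$.*

*(a) $c_k(\rho)$ is positive, nonincreasing in $k$ and nondecreasing in $\rho$.*

*(b) We have $c_k=s_kh_k(\rho)$, where $s_k\le1$, $s_k\asymp k^{-d/2}$ and $h_k\le\tanh\rho$. If $\omega_k(\rho)$ is defined by $h_k'=\frac{\pi^2}{12}\lambda_k\rho^{-3}\omega_k$, then*
$$|h_k-1|+|\omega_k-1|\lesssim\min(1,k^2/\rho^2).$$

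*(c) We always have $\rho c_k'\le kc_k$. There is $c_*\in(0,1)$ such that, for large $k$,*
$$\rho c_k'\ge c_k\quad(1\le\rho\le c_*k),\qquad \log c_k=-k\operatorname{arsinh}\frac{\pi}{2\rho}+O(\log k)\quad(1\le\rho\le k).$$

*Proof.* Put $n=k+d/2-1$. We use the classical integrals
$$\tanh x=\int_0^\infty\frac{\sin\zeta x}{\sinh(\pi\zeta/2)}d\zeta,\qquad \mathbb E_z[e^{isz}P_k(z)]=i^k\,\Gamma(\tfrac d2)(2/s)^{d/2-1}J_n(s),$$
$$\int_0^\infty e^{-p\zeta}J_n(\rho\zeta)\,d\zeta=\frac{\exp(-n\operatorname{arsinh}(p/\rho))}{\sqrt{\rho^2+p^2}}.$$
Let $p_j=\pi(j+\frac12)$. The function $\zeta^{1-d/2}/\sinh(\pi\zeta/2)$ is the Laplace transform of a positive measure $M$ on $[\pi/2,\infty)$. For $d=2$, $M=2\sum_{j\ge0}\delta_{p_j}$. For $d>2$, it is the convolution of this sum with $p^{d/2-2}dp/\Gamma(d/2-1)$. Fubini's theorem gives
$$c_k(\rho)=C_d\,\rho^{1-d/2}\int\frac{\exp(-n\operatorname{arsinh}(p/\rho))}{\sqrt{\rho^2+p^2}}\,M(dp),\qquad C_d>0.\tag{6}$$

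(a) Positivity and monotonicity in $k$ follow from (6). For monotonicity in $\rho$, consider the closed cone of odd continuous functions $\psi$ with $\iota_k\mathbb E_z[\psi P_k]\ge0$ for all odd $k$. It contains $z$. By the three-term recurrence, $z^2P_k$ is a convex combination of $P_{k-2}$, $P_k$ and $P_{k+2}$. The cone is therefore preserved by multiplication by $1-z^2$. Hence it is preserved by multiplication by
$$(q^2+z^2)^{-1}=\sum_{j\ge0}(1-z^2)^j(1+q^2)^{-j-1},\qquad q>0.$$
Since $\operatorname{sech}x=\prod_j(1+x^2/p_j^2)^{-1}$, the cone contains $z\operatorname{sech}^2(\rho z)$. This says that $c_k'\ge0$.

(b) Let $\varpi(z)\propto(1-z^2)^{(d-3)/2}$ be the density of $z$, and let $\Phi(\tau)=\mathbb E_z[\operatorname{sign}(z-\tau)P_k(z)]$. This function is even and vanishes for $|\tau|\ge1$. For $|\tau|<1$, Gegenbauer's equation gives $\Phi=2(1-\tau^2)\varpi P_k'/\lambda_k$. In particular,
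$$s_k:=\iota_k\Phi(0)=\frac{2\varpi(0)}{d-1}\prod_{i=1}^{(k-1)/2}\frac{2i-1}{2i+d-1}\asymp k^{-d/2},$$
and $s_k\le1$ because $|P_k|\le1$. The function $\varphi=\Phi/\Phi(0)$ solves
$$(1-\tau^2)\varphi''+(d-3)\tau\varphi'+\lambda_k\varphi=0 .$$
The derivative of $(1-\tau^2)\varphi'^2+\lambda_k\varphi^2$ is $-2(d-2)\tau\varphi'^2$. Thus $|\varphi|\le1$ everywhere, and $|\varphi'|\lesssim k$ on $[-\frac12,\frac12]$. The equation then gives $|\varphi^{(j)}|\lesssim k^j$ there for $j\le4$. Consequently, for all real $\tau$,
$$|\varphi(\tau)-1|\lesssim k^2\tau^2,\qquad |\varphi(\tau)-1+\lambda_k\tau^2/2|\lesssim k^4\tau^4.\tag{7}$$

Let $m(\xi)=\frac12\operatorname{sech}^2\xi$, a probability density of variance $\pi^2/12$. Since $\tanh x=\int\operatorname{sign}(x-\xi)m(\xi)d\xi$, we have
$$h_k=\int\varphi(\xi/\rho)\,m(\xi)\,d\xi,\qquad \rho h_k'=\int\varphi(\xi/\rho)\,(\xi m)'(\xi)\,d\xi .$$
The first formula gives $h_k\le\int_{-\rho}^\rho m=\tanh\rho$. Also $\int(\xi m)'=0$ and $\int\xi^2(\xi m)'=-\pi^2/6$. The first bound in (7) now gives $|h_k-1|\lesssim k^2/\rho^2$ and $|\omega_k|\lesssim1$. The second gives $|\omega_k-1|\lesssim k^2/\rho^2$.

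(c) Apply $\rho\,\partial_\rho\log$ to the integrand of (6), including the prefactor. The result is
$$1-\frac d2+\frac{np}{\sqrt{\rho^2+p^2}}-\frac{\rho^2}{\rho^2+p^2}.$$
This is at most $k$, and it is at least $ck/\rho-d/2$ when $\rho\ge1$. Both derivative bounds follow.

For the lower bound on $c_k$, restrict (6) to $[\frac\pi2,\frac\pi2+\frac1k]$, which has $M$-mass $\gtrsim k^{1-d/2}$. For the upper bound, the integrand is at most $\exp(-(n-d)\operatorname{arsinh}\frac\pi{2\rho})\,\rho^dp^{-d-1}$. This is integrable because $M([0,p])\lesssim p^{d/2}$. ∎

Put $b_k=\sqrt{\lambda_k}\,a_k$ and $u_k=\sqrt{\lambda_k}\,s_kr_k$, and note that $\sqrt{\lambda_k}\,s_k\asymp k^{1-d/2}$. For $\rho>0$, system (3) gives
$$\dot b_k=h_ku_k,\qquad \frac{d}{dt}\Big(\rho^4-\frac{\pi^2}6|b|^2\Big)=\frac{\pi^2}3\sum_k(\omega_k-h_k)u_kb_k.\tag{8}$$
For either sign of $\rho$,
$$|\dot b_k|\le|u_k|,\qquad \Big|\frac d{dt}\rho^4\Big|\lesssim\sum_k|u_kb_k|.\tag{9}$$

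## C The initial delay

In Appendices C–F we assume (2). Define $t_\sigma$ by
$$\int_0^{t_\sigma}(\mathbb E\tanh^2\rho)^{1/2}\,dt=\tfrac14 .$$

**Lemma 2.** *We have $t_\sigma\asymp\log(2/\sigma)$. On $[0,t_\sigma]$,*
$$\sqrt{A_k}\le s_kg_k/3,\qquad |f_k|\le g_k/3,\qquad a_k\ge0,\qquad |b|\lesssim\rho+\rho^2.$$
*Each moment of $\rho(t_\sigma)$ is bounded uniformly in $\sigma$. For each $\rho_*>0$ there is $p>0$, independent of $\sigma$, with $\mathbb P(\rho(t_\sigma)\ge\rho_*)\ge p$.*

*Proof.* Take a finite $t\le t_\sigma$, and let $\bar r_k=\sup_{[0,t]}|r_k|$. On $[0,t]$, Lemma 1(b) gives $\sqrt{A_k}\le s_k\bar r_k/4$ and $|f_k|\le\bar r_k/4$. Hence $\bar r_k\le4g_k/3$, which proves the first two bounds. In particular, $r_k\asymp g_k$. By Lemma 1(a), all $a_k$ are nonnegative and $\rho$ is nondecreasing. It follows that $\frac14\le t_\sigma<\infty$.

We have $c_1\asymp\min(1,\rho)$ and $c_1'\asymp\min(1,\rho^{-3})$. Thus $\dot a_k\lesssim s_kg_k\dot a_1$, and so $|a|\le|b|\lesssim a_1$. Integrating $\dot\rho\ge a_1\dot a_1c_1'/c_1$ gives $a_1^2\lesssim\rho^2+\rho^4$. This proves the bound on $|b|$. For $v=\rho+a_1$ it also gives
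$$\min(1,\rho)\asymp\min(1,v),\qquad \min(1,v)\lesssim\dot v\lesssim v.\tag{10}$$

Let $\tau(t)=d^{-1}\int_0^tr_1$, so that $\dot\tau\asymp1$. For $\rho\le1$ we have $c_1=\rho/d+O(\rho^3)$ and $c_1'=1/d+O(\rho^2)$. We also have $|c_k'|\le\rho^2$ for $k\ge3$. Therefore, while $v\le1$,
$$\frac d{dt}\log v=\dot\tau\,(1+O(v^2)).$$
By (10), $\int v^2dt\lesssim1$ over this period. So $v\asymp\rho_0\exp\tau$ until $v$ reaches 1. At all times up to $t_\sigma$, it follows that $\min(1,\rho)\asymp\min(1,\rho_0\exp\tau)$.

The definition of $t_\sigma$ now gives $\int_0^{t_\sigma}\min(1,\sigma\exp\tau)\,dt\asymp1$. Hence $\sigma\exp\tau(t_\sigma)\asymp1$, and $t_\sigma\asymp\log(2/\sigma)$.

Write $\rho_0=\sigma Z$, where the law of $Z$ does not depend on $\sigma$. Before $t_\sigma$, the time that a neuron spends with $v\ge1$ lies between
$$c\log\min(Z,1/\sigma)-C\qquad\text{and}\qquad C\log(2+Z).$$
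By (10), the upper estimate gives $v(t_\sigma)\lesssim(1+Z)^C$, which bounds the moments. The lower estimate gives
$$v(t_\sigma)\ge\max\{\sigma Z,\ c\log\min(Z,1/\sigma)-C\}.$$
This tends to infinity with $Z$, uniformly in $\sigma$. Since $v\lesssim\rho+\rho^2$, the last claim follows. ∎

## D Growth of the weights

**In Appendices D–F we shift the clock so that training time $t_\sigma$ becomes $t=1$.** Put
$$\nu=\alpha+\tfrac d2-1>0,\qquad \theta=\nu-2\alpha,\qquad \ell=\ell(t)=1+\log t.$$

### D.1 Preliminary bounds

Define
$$R_k(t)=\frac{A_k(1)}{2g_k}+\int_1^tr_k,\qquad U_k=\sqrt{\lambda_k}\,s_kR_k .$$
Then $\dot U=u$ and $|U(1)|\lesssim1$. Integrating $\dot A_k=2g_kr_k-2r_k^2$ gives
$$g_kR_k(t)=\int_1^tr_k^2+\tfrac12A_k(t).\tag{11}$$
In particular $U_k\ge0$, whatever the sign of $r_k$.

Using $2g_kr_k\le g_k^2+r_k^2$ and Lemma 2 in (11), we get
$$\int_1^tr_k^2+A_k(t)\le(t-\tfrac89)g_k^2\le tg_k^2.\tag{12}$$
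By Cauchy–Schwarz, $\int_1^t|r_k|\le(t-\frac{17}{18})g_k$. Since $\sqrt{A_k(t)}\le s_k(g_k/3+\int_1^t|r_k|)$, it follows that
$$\sqrt{A_k(t)}\le(t-\tfrac35)s_kg_k,\qquad |f_k(t)|\le(t-\tfrac35)s_k^2g_k.\tag{13}$$
Also, (12) and (2) give, for fixed $0\le\mu<\nu$ and all $j\ge1$,
$$\int_1^t\big|(k^\mu u_k)_{k\ge j}\big|\lesssim t\,j^{\mu-\nu}.\tag{14}$$

Define the frequency reached at time $t$, and an associated scale, by
$$K(t)=\big(e(1)/e(t)\big)^{1/\alpha},\qquad W(t)=\sup_{1\le s\le t}sK(s)^{-\nu}.$$
Both are nondecreasing and start at 1, and $e(1)\asymp1$. By (13), $r_k\ge g_k/2$ throughout $[1,t]$ when $k\ge Ct^{1/d}$. This gives the first of the following bounds, and the definitions give the second:
$$K(t)\lesssim t^{1/d},\qquad t\,e(t)^2\lesssim W(t)K(t)^\theta.\tag{15}$$

Fix $c_0\in(0,1]$ such that $G(k)\ge2e(t)$ whenever $1\le k\le c_0K(t)$. For $j\le k$, Lemma 1(a) and (4) give $G(k)\le e+|f_{\ge k}|\le e+\sqrt{\Lambda_jN_k}$. Hence
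$$G(k)^2\le4\Lambda_jN_k\qquad\text{for odd }j\le k\le c_0K(t).\tag{16}$$

### D.2 Unlearned frequencies accumulate

**Lemma 3.** *For every $s\ge C$ there is $k\in[1,K(s)]$ with*
$$\int_1^s|r_{\ge k}|^2\gtrsim\frac{s\,G(k)^2}{\ell(s)^2}.\tag{17}$$
*Moreover, $W(t)\lesssim\ell^C(1+|U(t)|)$ for all $t\ge1$.*

*Proof.* By (15), there is an interval $I\subset[1,s]$ of length $\gtrsim s/\ell(s)$ on which $K$ varies by a factor of at most 2. Let $k=\max(1,c_0\min_IK)$, so that $e\asymp G(k)$ on $I$. Put
$$E=\int_1^s|r_{\ge k}|^2,\qquad B=G(k)^2+G(k)\sqrt{sE}.$$
On $[1,s]$, Cauchy–Schwarz gives $\sum_{j\ge k}g_jR_j\le B$. By (11), $E\le B$ and $N_k\le2B$ on $[1,s]$.

On $I$, (16) gives $|r_{<k}|^2\le8BD/G(k)^2$. This also holds if $k=1$, since the left side is then zero. As $\int_ID\lesssim G(k)^2$, we obtain
$$|I|\,G(k)^2\lesssim\int_Ie^2\lesssim B.$$
For large $s$, this is (17).

Choose $k'=C\ell(s)^{1/\alpha}k$ so that $sG(k')^2\le E/2$. For every $t\ge s$, (12) and (11) give
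$$\frac E2\le\sum_{k\le j<k'}\int_1^sr_j^2\le\sum_{k\le j<k'}g_jR_j(t)\lesssim G(k)\,(k')^{d/2-1}|U(t)|.$$
Therefore $sK(s)^{-\nu}\le sk^{-\nu}\lesssim\ell(t)^C|U(t)|$. Bounded values of $s$ contribute only a constant to $W$. ∎

### D.3 Learned frequencies exert little force

**Lemma 4.** *Let $k_t=\max(1,c_0K(t))$. For $t\ge1$,*
$$\int_t^{2t}\big|(k^2u_k)_{k<k_t}\big|\lesssim\ell\,W(t)K(t)^{\max(2,\theta)}.$$

*Proof.* Write $W=W(t)$ and $K=K(t)$. For $k<k_t$, choose $s\in[1,t]$ with $K(s)=k$. By (12), $N_k(s)\le sG(k)^2\lesssim Wk^\theta$.

Cover $[s,2t]$ by $O(\ell)$ intervals $[s',2s']$ with $s\le s'\le t$. By (4) and (15), throughout $[t,2t]$,
$$N_k\lesssim\ell^2W\max(k^\theta,K^\theta).$$
By (16),
$$k^2|u_k|\lesssim k^{2-\theta}\sqrt{N_k}\cdot\sqrt{\Lambda_k}\,|r_k|.\tag{18}$$
The sequence $(\sqrt{\Lambda_k}\,r_k)$ has norm at most $\sqrt D$, and $\int_t^{2t}\sqrt D\lesssim\sqrt{WK^\theta}$. So the integral in the lemma is at most
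$$C\ell W\max_{1\le k\le K}k^{2-\theta}K^{\theta/2}\max(k^{\theta/2},K^{\theta/2})\le C\ell WK^{\max(2,\theta)}.\qquad∎$$

### D.4 Large weights stay ahead

**Proposition 5.** *Suppose that $K(t)\le C_1t^\kappa$ for all $t\ge1$, where $0<\kappa\le1/d$ and $\kappa<1/(\nu+2)$. There is $\rho_*$, depending only on $d$, $y$, $\kappa$ and $C_1$, such that every neuron with $\rho(1)\ge\rho_*$ satisfies*
$$\rho(t)^2\ge\tfrac12\big(\rho(1)^2+|U(t)|\big)\qquad(t\ge1).$$

*Proof.* Constants in this proof may depend on $\kappa$ and $C_1$, but not on $\rho_*$.

We have $W\gtrsim t^{1-\kappa\nu}$. Also $\kappa(\nu+2)<1$ and $\kappa(\nu+\theta)=\kappa(d-2)<1$. Hence, for some $\delta\in(0,1)$,
$$K^{\max(2,\theta)}\lesssim W^{1-\delta}.\tag{19}$$
Moreover, any power of $\ell$ is bounded by a constant times any positive power of $W$.

Put $F(t)=\rho(1)^2+|U(t)|$, and take $\rho_*^2>1+|U(1)|$. By Lemma 3, $F\gtrsim W\ell^{-C}$. The inequality $\rho^2\ge F/2$ is strict at $t=1$. By continuity, it suffices to assume it on $[1,t_1]$ and prove that it is strict at $t_1$.

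Let $\chi_k=\min(1,k^2/\rho^2)$. By (8) and Lemma 1(b), the errors we must control are
$$\mathcal E_1(t)=\int_1^t|(\chi_ku_k)_k|,\qquad \mathcal E_2(t)=\int_1^t\sum_k\chi_k|u_kb_k|.$$
Set $\mu=\min(2,\nu/2)$ and $\delta'=\mu\delta/4$. We work on the dyadic windows $[t,2t]\cap[1,t_1]$, where $\rho^2\gtrsim W(t)\ell^{-C}$, and split the frequencies at $k_t$.

*The first error.* By Lemma 4 and (19), frequencies $k<k_t$ contribute $\lesssim\ell^CW^{1-\delta}$. For $k\ge k_t$, use $\chi_k\le(k/\rho)^\mu$ and (14). These frequencies contribute
$$\lesssim\ell^C(K^2/W)^{\mu/2}\,tK^{-\nu}\lesssim\ell^CW^{1-2\delta'}.\tag{20}$$
There are $O(\ell)$ windows, so $\mathcal E_1\lesssim W^{1-\delta'}$ on $[1,t_1]$. By (8),
$$|b(t)-b(1)-U(t)|\lesssim W(t)^{1-\delta'}.\tag{21}$$
Lemma 2 gives $|b(1)|\lesssim\rho(1)^2$. Therefore $|b|\lesssim F\le2\rho^2$ on $[1,t_1]$.

*The second error.* For $k<k_t$, use $|b|/\rho^2\lesssim1$ and Lemma 4. The contribution is $\lesssim\ell W^{2-\delta}$. For the other frequencies, (9) and (14) give $|b_{\ge k_t}|\lesssim\rho(1)^2+W$ on the window, and we multiply this by (20). Summing over the windows gives
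$$\mathcal E_2\lesssim(\rho(1)^2+W)\,W^{1-\delta'}.$$

*Closing the argument.* We have $F\ge\rho_*^2$ and $F\gtrsim W^{1-\delta'/4}$. So $W^{1-\delta'/2}=o(F)$ as $\rho_*\to\infty$, uniformly in time and in the neuron. Thus the error in (21) is $o(F)$, and $\mathcal E_2=o(F^2)$.

Both $b(1)$ and $U$ have nonnegative entries. Hence (21) gives $|b|^2-|b(1)|^2\ge|U|^2-o(F^2)$. Integrate (8) and use $\pi^2/6>1$:
$$\rho(t_1)^4\ge\rho(1)^4+|U(t_1)|^2-o(F(t_1)^2)\ge(\tfrac12-o(1))F(t_1)^2 .$$
For large $\rho_*$, this exceeds $F(t_1)^2/4$. ∎

We call these neurons *leaders*. By Lemma 2, they have probability at least some $p>0$.

For given $k$ and $t$, choose a leader with $a_k(t)^2\le A_k(t)/p$. Since $a_k(1)\ge0$, this leader satisfies $s_k\int_1^th_kr_k\le\sqrt{A_k(t)/p}$. By (11),
$$\int_1^tr_k^2+\frac{A_k}2\le g_k^2+\frac{g_k}{s_k}\sqrt{\frac{A_k}p}+g_k\int_1^t(1-h_k)|r_k|.$$
Suppose that all leaders satisfy $\rho(s)\gtrsim s^{\kappa'}$ for some $\kappa'>0$. Young's inequality and Lemma 1(b) then give
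$$\int_1^t\Delta_k^2\lesssim\frac{k^d}{p}+\int_1^t\min(1,k^2s^{-2\kappa'})\,ds.\tag{22}$$

## E Proof of Theorems 1 and 5

The condition $\alpha<\frac{d-2}2$ is equivalent to $1/d<1/(\nu+2)$. By (15), Proposition 5 applies with $\kappa=1/d$. Both $\rho_*$ and $p$ are independent of $\sigma$.

*Lower bound on the weights.* By (13), $R_k(t)\ge(t-1)g_k/2$ for $k\ge Ct^{1/d}$. Condition (2) then gives $|U(t)|\gtrsim t^{1-\nu/d}=t^{2\beta}$ for $t\ge2$. So every leader satisfies $\rho(t)\gtrsim t^\beta$ for $t\ge1$. Since $\beta>1/d$, Lemma 1 yields
$$\Lambda_k(t)\gtrsim k^{-d}\qquad(k\le t^{1/d}).\tag{23}$$

*Individual frequencies.* Apply (22) with $\kappa'=1/d$, noting that $d\ge3$ here. This gives $\int_1^t\Delta_k^2\lesssim k^d+k^2t^{1-2/d}$. Using (12) when $t\le k^d$, we get
$$\int_1^t\Delta_k^2\lesssim k^2t^{1-2/d}\qquad(t\ge1).$$
This is the mean-square bound. Taking $t$ to be a large multiple of $k^d$ gives $T(k)-t_\sigma\lesssim k^d$.

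Conversely, $\Delta_k\ge\frac23$ during the delay. After it, $\Delta_k(t)\le\frac12$ and (13) force $t-1\ge\frac1{2s_k^2}-\frac25\gtrsim k^d$.

*The loss.* The lower bound is (15). For the upper bound, apply (5) for large $t$ with $k=\varepsilon t^{1/d}$. By (23), a small constant $\varepsilon$ makes the first term at most $tD/4$. By (12), $N_k\le tG(k)^2$. Young's inequality gives
$$L\le\tfrac12tD+\tfrac32G(k)^2 .$$
Hence $\frac d{dt}(t^2L)=t(2L-tD)\lesssim t^{1-2\alpha/d}$. Integrating gives $L\lesssim t^{-2\alpha/d}$.

*Upper bound on the weights.* By (4) and the bound on the loss, $\int_t^{2t}\sqrt D\lesssim t^{1/2-\alpha/d}$. A dyadic sum gives $N_1(t)\lesssim t^{1-2\alpha/d}$. By (9),
$$\mathbb E\Big|\frac d{dt}\rho^4\Big|\lesssim\sum_kk^2s_k|r_k|\sqrt{A_k}.$$
Integrate this over $[t,2t]$. By (23), the frequencies $k\le t^{1/d}$ contribute
$$\lesssim t^{2/d}\int_t^{2t}\sqrt{N_1D}\lesssim t^{1+(2-2\alpha)/d}=t^{4\beta}.$$
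By (12) and (13), the others contribute
$$\lesssim t^2\sum_{k>t^{1/d}}k^{2-d}g_k^2\lesssim t^{2-2\nu/d}=t^{4\beta}.$$
Lemma 2 bounds $\mathbb E\rho(1)^4$. Summing over dyadic windows gives $\mathbb E\rho(t)^4\lesssim t^{4\beta}$, and therefore $\mathbb E|\rho(t)|\lesssim t^\beta$. Returning to the original clock proves both theorems. ∎

## F Proof of Theorem 2

Constants here may depend on $\sigma$. Let $\kappa_*=1/(\nu+2)$. Then $\kappa_*\le1/d$ and $2\alpha\kappa_*=4\alpha/(2\alpha+d+2)$. Since $L\asymp K^{-2\alpha}$, it suffices to exclude the following two cases. Excluding the first also gives $L\to0$, because $L$ is monotone.

*Case 1: $K(t)\lesssim t^\kappa$ for some $0<\kappa<\kappa_*$.* By Proposition 5 and Lemma 3, the leaders satisfy $\rho^2\gtrsim t^{1-\kappa\nu}\ell^{-C}$. So $\rho\gtrsim t^{\kappa'}$ for some $\kappa'>\kappa$.

Choose $\kappa''$ with $\kappa<\kappa''<\min(\kappa',1/d)$. By (22), there is $\delta>0$ such that $\int_1^tr_j^2\lesssim t^{1-\delta}g_j^2$ for all $j\le t^{\kappa''}$. Use (12) for larger $j$. After decreasing $\delta$, we get for every $k\in[1,K(t)]$
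$$\int_1^t|r_{\ge k}|^2\lesssim t^{1-\delta}G(k)^2+tG(t^{\kappa''})^2\lesssim t^{1-\delta}G(k)^2 .$$
For large $t$, this contradicts (17).

*Case 2: $K(t)\gtrsim t^\kappa$ for some $\kappa>\kappa_*$.* By (15), $\kappa\le1/d$. Decrease $\kappa$, keeping $\kappa>\kappa_*$, so that $\kappa\nu<1$ and $2\alpha\kappa\ne1$. Fix $c\le1$ with $ct^\kappa\le c_0K(t)$ for all $t\ge1$.

For $k\le ct^\kappa$, apply (12) at time $k^{1/\kappa}$, and then (4) on dyadic intervals. On $[t,2t]$ this gives
$$N_k\lesssim\max(k^{1/\kappa-2\alpha},\,t^{1-2\alpha\kappa}).$$
Here $\theta\le0$ and $1/\kappa\ge d$, so $k^{-\theta}\sqrt{N_k}\lesssim t^{1/2-\kappa(d/2-1)}$. Also $\int_t^{2t}\sqrt D\lesssim t^{1/2-\alpha\kappa}$. By (18), these frequencies contribute $\lesssim t^{1-\kappa\nu}$ to $\int_t^{2t}|u|$. By (14), so do the remaining ones.

Thus $\int_1^t|u|\lesssim t^{1-\kappa\nu}$. By (9) and Lemma 2, every neuron satisfies
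$$\rho(t)^2\lesssim\rho(1)^2+t^{1-\kappa\nu}.$$
We have $1-\kappa\nu<2\kappa$, and $\rho(1)$ has all moments. So for a small $\delta>0$, the probability that $|\rho(t)|>t^{\kappa-\delta}$ decays faster than every power of $t$.

Let $k$ be the largest odd integer at most $ct^\kappa$. By Lemma 1(a, c), $\Lambda_k(t)$ also decays faster than every power of $t$. But (16) and (12) give $\Lambda_k(t)\ge1/(4t)$, a contradiction. ∎

## G Proof of Theorem 3

We return to the original clock. Write $Q=Q_k$ and $\bar\rho=(\pi k\sigma^2)^{1/3}$. Lemma 1(c) and the Gaussian tail give, for fixed $s>0$,
$$c_k(s\bar\rho)=\exp\Big(-\frac Q{2s}+o(Q)\Big),\qquad \mathbb P(\rho_0\ge s\bar\rho)=\exp\Big(-\frac{s^2Q}2+o(Q)\Big).\tag{24}$$

(a) With frozen weights, $\Delta_k(t)=\exp(-\Lambda_kt)$. The function $1/s+s^2/2$ has minimum $\frac32$, attained at $s=1$. By monotonicity of $c_k$, the neurons with $\rho_0\ge\bar\rho$ give $\Lambda_k\ge\exp(-\frac32Q+o(Q))$.

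The neurons with $\rho_0\notin[\bar\rho/2,2\bar\rho]$ contribute at most $\exp(-2Q+o(Q))$ to $\Lambda_k$. Applying (24) on arbitrarily fine finite partitions of that interval gives the matching upper bound. Hence $\log T(k)\sim\frac32Q$.

For the loss, let $k(t)$ solve $\frac32Q_{k(t)}=\log t$, so that $k(t)\asymp(\log t)^{3/2}$. For large $t$, frequencies above $2k(t)$ have $\Delta_k\ge\frac12$, and those below $k(t)/2$ have $\Delta_k\le\exp(-t^c)$. By (2), $L\asymp(\log t)^{-3\alpha}$.

(b) We drop the index $k$ and write $c(\rho)$ for $c_k(\rho)$. Since $\dot r=-\mathbb E[c^2+a^2c'^2]\,r$, we have $0<r\le g$. In the time variable $\tau=\int_0^tr$, the system is
$$\frac{da}{d\tau}=c(\rho),\qquad \frac{d\rho}{d\tau}=a\,c'(\rho).$$
Both $a$ and $\rho$ are nondecreasing. We always have $\tau\le gt$, and $\tau\ge\eta gt$ for $t\le T(k)$.

*Lower bound.* Fix a small $\delta>0$, and let $t\le\exp((\frac12-\delta)Q)$. Put $\bar c=c((1+\delta)\bar\rho)$. By (24), $\tau\bar c\le\exp(-\delta Q/2+o(Q))$.

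Consider a neuron with $\rho_0\le\bar\rho$. As long as $\rho\le(1+\delta)\bar\rho$, we have $a\le\tau\bar c$. Lemma 1(c) then gives $\rho^2-\rho_0^2\le ka^2=o(1)$. So this neuron stays below $(1+\delta)\bar\rho$ up to time $t$. Every other neuron has $ac\le\tau$. Therefore
$$f/g\le t\big(\bar c^{\,2}+\mathbb P(\rho_0>\bar\rho)\big)=o(1),$$
and $T(k)\ge\exp((\frac12-\delta)Q)$ for large $k$.

*Upper bound.* A neuron with $\rho_0\ge\bar\rho$ has $a\ge\tau c(\bar\rho)$. While $\rho\le c_*k$, Lemma 1(c) gives $d\rho^2/d\tau\ge2\tau c(\bar\rho)^2$. Hence $\rho\ge c_*k$ by the time
$$\tau_1=c_*k/c(\bar\rho)=\exp(Q/2+o(Q)).$$
From then on, $c(\rho)\ge k^{-C}$. All neurons contribute nonnegatively to $f$. For $\tau\ge2\tau_1$ we therefore have
$$1\ge g\ge f\ge\tfrac12\,\tau\,k^{-2C}\,\mathbb P(\rho_0\ge\bar\rho).$$
So $\tau\le\exp(Q/2+o(Q))$ at all times. Since $\tau\ge\eta gt$ up to $T(k)$, and $1/g$ is polynomially bounded, $T(k)\le\exp(Q/2+o(Q))$. ∎

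## H Proof of Theorem 4

Constants here may depend on $\sigma$. Appendix A applies unchanged. The Fourier series of $\arctan(\rho\cos\phi)$ gives
$$c_k(\rho)=q^k/k,\qquad q=\exp(-\operatorname{arsinh}(1/\rho)).$$
Thus $\rho\sqrt{1+\rho^2}\,c_k'=kc_k$, and each neuron exactly conserves
$$(1+\rho^2)^{3/2}-\tfrac32\sum_kka_k^2 .$$
In particular, $\rho\ge\rho_0$ and $|a|\lesssim(1+\rho)^{3/2}$.

We may assume $e>0$. Put $K=(e(0)/e)^{1/\alpha}$ and $X=\int_0^t\sqrt D$, so that $N_1\le X^2$. Let $k_1=c_0K$ and $k_2=C_0K$, where $c_0\le1\le C_0$. Choose these constants so that $G(k_2)\le e/2$, and $G(k_1)\ge2e$ whenever $k_1\ge1$.

We bound $\Lambda_j$ from below for $j<k_2$. If $k_1<1$, then $j$ is bounded and $\Lambda_j\ge\Lambda_j(0)\gtrsim1$. Otherwise
$$e\le|f_{\ge k_1}|\le\mathbb E[|a|q^{k_1}]/k_1,$$
and one of two cases holds.

- The neurons with $\rho\le K$ supply at least half of this expectation. Then $\mathbb Eq^{k_1}\gtrsim K^{-\alpha-1/2}$. Jensen's inequality gives $\Lambda_j\ge k_2^{-2}(\mathbb Eq^{k_1})^{2k_2/k_1}\gtrsim K^{-C}$.
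- The neurons with $\rho>K$ supply at least half. Then Cauchy–Schwarz gives $\mathbb P(\rho>K)\gtrsim e^2K^2/X^2$. These neurons have $q^{2k_2}\gtrsim1$, so $\Lambda_j\gtrsim e^2/X^2$.

In all cases $\Lambda_j\gtrsim e^2/V^2$, where $V=X+K^C$. Inequality (5) at $k_2$ now gives $e^2\lesssim DV^2/e^2+V\sqrt D$. Hence $V\sqrt D\gtrsim e^2$, and
$$\frac d{dt}\log K=\frac D{\alpha e^2}\gtrsim\max\Big(\frac{\dot X}V,\ \frac{e^2}{V^2}\Big).$$
The first term in the maximum shows that $\frac d{dt}\log V\lesssim\frac d{dt}\log K$. So $V\lesssim K^{C'}$ for some $C'$. The second term then gives $\frac d{dt}\log K\gtrsim K^{-2\alpha-2C'}$. Integrating yields $K\gtrsim t^{1/(2\alpha+2C')}$, and the theorem follows from $L\asymp K^{-2\alpha}$. ∎
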